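\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\onecolumn

\begin{document}

\title{On the Existence of a Best Weight Hierarchy \\ for Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear $(n,k,r)$ \emph{locally repairable code} (LRC) is called optimal if its minimum distance meets the Singleton-like bound. We call it \emph{dominant} if each of its \emph{generalized Hamming weights} (GHWs) is the largest possible among linear $(n,k,r)$ LRCs over all finite fields. Without locality, MDS codes maximize all the GHWs at once. This paper examines how far that property survives under locality. We first show that a dominant LRC exists for every feasible $k$ if $n\ge r^2-4r-3$ or $r\le 10$, and we determine its weight hierarchy. We then show that both conditions are sharp. For suitable $k$, no dominant LRC exists when $r\ge 11$ and $n=7r-4$, or when $r\ge 64$ and $n=r^2-4r-4$. Lastly, we prove that optimality can be incompatible with maximizing a constant fraction of the GHWs. For every large $r$ there are $n$, $k$ and a set of $\Omega(k)$ indices such that optimal LRCs exist, every one of them misses the generalized Singleton-like bound by one at all these indices, and a single non-optimal LRC attains it at all of them. The upper bounds hold over every finite field, and the constructions work over every finite field of size $q>2^n$.
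\end{abstract}

\section{Introduction}
Codes for distributed storage should allow a lost symbol to be rebuilt from a few others. An $(n,k,r)$ \emph{locally repairable code} (LRC) is a linear code of length $n$ and dimension $k\ge 1$ in which each coordinate lies in the support of a dual codeword of weight at most $r+1$. Gopalan \emph{et al.} \cite{Gopalan} proved that its minimum distance obeys the Singleton-like bound
\begin{equation}\label{singleton}
d\le n-k-\left\lceil \frac kr\right\rceil+2,
\end{equation}
and an LRC that meets (\ref{singleton}) is called \emph{optimal}. Whether optimal LRCs exist depends on the two integers
\begin{equation}\label{mu}
m=\left\lceil \frac{n}{r+1}\right\rceil,\qquad u=m(r+1)-n,\qquad 0\le u\le r,
\end{equation}
which keep this meaning throughout. The feasible dimensions are $1\le k\le n-m$. For $u=0$, optimal LRCs over small fields were constructed in \cite{TamoBarg}. For $u>0$, the bound (\ref{singleton}) was sharpened in \cite{PLK}. Wang and Zhang \cite{WangZhang} found the largest minimum distance whenever $u<m$. Khabbazian and M\'edard \cite{KM} turned the general problem into an extremal problem on multigraphs and solved further cases, including $u=m$.

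For a linear $[n,k]$ code $\mathcal C$ and $1\le i\le k$, the $i$-th \emph{generalized Hamming weight} (GHW) $d_i$ is the smallest support size of an $i$-dimensional subcode \cite{Wei}. The sequence $d=d_1<\cdots<d_k$ is the \emph{weight hierarchy}. We write $d_j^\perp$, $1\le j\le n-k$, for the GHWs of the dual code, which satisfy $d_j^\perp\le k+j$. By Wei's duality theorem \cite{Wei}, $n+1-d_i$ is the $(k-i+1)$-th positive integer missing from the hierarchy of $\mathcal C^\perp$. Exactly $d_j^\perp-j$ missing integers lie below $d_j^\perp$, so
\begin{equation}\label{duality}
d_i=n-k+i-\bigl|\{j:\ d_j^\perp-j\le k-i\}\bigr|,\qquad 1\le i\le k.
\end{equation}

GHWs were applied to codes with locality in \cite{PKLK}. The GHWs of LRCs from curves were studied in \cite{Ballico,Munuera}, and further bounds appear in \cite{GJR}. Our starting point is the work of Hao, Xia, Chen and Fu \cite{Hao}. For $1\le i\le k$, define integers $t_i$ and $s_i$ by
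\begin{equation}\label{ts}
k-i+1=t_ir-s_i,\qquad 0\le s_i\le r-1 .
\end{equation}
They proved the generalized Singleton-like bound
\begin{equation}\label{gsb}
d_i\le B_i:=n-k-t_i+i+1,\qquad 1\le i\le k,
\end{equation}
whose case $i=1$ is (\ref{singleton}). They also showed that an optimal LRC has $d_i=B_i$ for all $i$ if $r\mid k$, and that in general it satisfies
\begin{equation}\label{haolower}
d_i\ge n-k-\left\lceil\frac{t_1r-i+1}{r}\right\rceil+i+1\ \ge\ B_i-1 .
\end{equation}

Let $D_i=D_i(n,k,r)$ be the largest value of $d_i$ over all $(n,k,r)$ LRCs over all finite fields. Thus $d_i\le D_i$ is the strongest possible replacement for (\ref{gsb}). We call an LRC \emph{dominant} if $d_i=D_i$ for every $i$. Optimal LRCs with $r\mid k$ are dominant by \cite{Hao}, just as MDS codes are best in every GHW among all linear codes. One may therefore hope that, once (\ref{gsb}) is corrected to its true value, some code always attains it for all $i$.

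In this paper, we find the limits of this principle. Upper bounds below hold over every finite field, and existence statements hold over every finite field of size $q>2^n$.
\begin{enumerate}
\item If $n\ge r^2-4r-3$ or $r\le 10$, then a dominant LRC exists for every feasible $k$, and its weight hierarchy is given explicitly (Theorem \ref{thm:dominant}).
\item For every $r\ge 11$ there is no dominant $(7r-4,6r-8,r)$ LRC (Theorem \ref{thm:eleven}). For $r\ge 64$, $n=r^2-4r-4$ and $11r^2/12\le k\le r(r-5)$, every LRC has $d_i<D_i$ for at least $2\lfloor r/16\rfloor-\lceil r/12\rceil\ge1$ indices (Theorem \ref{thm:threshold}).
\item There is an absolute constant $\varepsilon>0$ such that, for every large $r$ and suitable $n$ and $k$, optimal LRCs exist but are all beaten by one non-optimal LRC at the same $\varepsilon k$ or more indices. At these indices the non-optimal code attains the upper bound (\ref{gsb}), while every optimal code meets the lower bound (\ref{haolower}) with equality (Theorem \ref{thm:fraction}).
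\end{enumerate}
To our knowledge, Theorems \ref{thm:eleven}--\ref{thm:fraction} are the first trade-offs among the GHWs of LRCs that persist over arbitrarily large fields.

Several ingredients come from earlier work. The passage from codes to graphs is that of \cite{KM}, which we prove for all $i$ simultaneously. The case $u\le m$ of Theorem \ref{thm:dominant} is essentially contained in \cite{WangZhang,KM} and is included for completeness. The subdivided cubic graphs used for $m<u\le m+4$ are familiar from the problem of maximizing the shortest cycle of a weighted graph; see \cite{KWW}. They also occur in network reliability, where uniformly most reliable graphs first fail to exist at cycle rank five \cite{LS,RS}. Our length threshold falls at the same cycle rank, although no result on reliability is used.

The remaining sections are arranged as follows. Section \ref{sec:graphs} relates the GHWs of LRCs to graphs. Section \ref{sec:dominant} constructs dominant LRCs, and Section \ref{sec:sharp} proves that the conditions found there are sharp. Section \ref{sec:loss} treats the GHWs lost by optimal LRCs. Conclusions are drawn in Section \ref{sec:conclusion}.

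\section{The GHWs of LRCs in Terms of Graphs}\label{sec:graphs}
In this section, we describe the best weight hierarchies of LRCs by means of graphs. Graphs may have loops and parallel edges, and a loop adds two to the degree. Let $\mathcal G(m,u)$ be the set of graphs with $m$ vertices and $u$ edges. A vertex set $J$ \emph{spans} an edge if it contains all its ends, and \emph{meets} the edge if it contains at least one. Let $e(J)$ be the number of edges spanned by $J$, and put
\begin{equation*}
e_j(G)=\max\{e(J):\ |J|=j\},\qquad 1\le j\le m.
\end{equation*}
The symbol $\mathbf 1[P]$ equals $1$ if $P$ holds and $0$ otherwise.

\begin{Lemma}\label{lem:tograph}
Let $\mathcal C$ be an $(n,k,r)$ LRC. Then $k\le n-m$, and there is $G\in\mathcal G(m,u)$ such that
\begin{equation*}
d_j^\perp\le j(r+1)-e_j(G),\qquad 1\le j\le m.
\end{equation*}
\end{Lemma}
\begin{proof}
Since $(m-1)(r+1)<n$, we can choose $m$ dual codewords of weight at most $r+1$ in turn, each nonzero at a coordinate where all the earlier ones vanish. They are linearly independent, so $k\le n-m$. Let $R_1,\dots,R_m$ be their supports.

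Form a graph on $\{1,\dots,m\}$ as follows. Put $r+1-|R_a|$ loops at the vertex $a$. For each coordinate that lies in $l\ge2$ of the supports, add a path with $l-1$ edges through the corresponding $l$ vertices. Every vertex set $J$ then satisfies
\begin{equation*}
e(J)\le |J|(r+1)-\Bigl|\bigcup_{a\in J}R_a\Bigr|,
\end{equation*}
with equality for the whole vertex set. Hence there are at least $u$ edges, and we delete edges until exactly $u$ remain. The union above is the support of a $|J|$-dimensional subcode of $\mathcal C^\perp$, which proves the lemma.
\end{proof}

\begin{Lemma}\label{lem:tocode}
Let $G\in\mathcal G(m,u)$, let $1\le k\le n-m$, and let $q>2^n$ be a prime power. There is a $q$-ary $(n,k,r)$ LRC with
\begin{equation*}
d_j^\perp=\begin{cases}\min\{k+j,\ j(r+1)-e_j(G)\}, & 1\le j\le m,\\ k+j, & m<j\le n-k.\end{cases}
\end{equation*}
\end{Lemma}
\begin{proof}
Take one coordinate for each edge that is not a loop. If the vertex $a$ meets $f_a$ edges, then $f_a\le u\le r$, and we take $r+1-f_a$ further coordinates private to $a$. Let $R_a$ consist of these private coordinates and the coordinates of the edges at $a$. Then
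\begin{equation}\label{union}
\Bigl|\bigcup_{a\in J}R_a\Bigr|=|J|(r+1)-e(J)
\end{equation}
for every $J$. In particular, there are $n$ coordinates.

Let $H$ be an $(n-k)\times n$ matrix whose first $m$ rows have supports $R_1,\dots,R_m$, whose other rows have full support, and whose nonzero entries are distinct indeterminates. By K\"onig's theorem, the rank of a submatrix is the least number of rows and columns that cover its nonzero entries. By (\ref{union}) and Hall's theorem, $H$ has rank $n-k$. For each nonempty set of columns choose a nonzero minor of largest size. The product of these minors and of all the indeterminates has degree at most $2^n$ in each variable, so it is nonzero at some point over $\mathbb F_q$. Substituting this point preserves the row supports and the rank of every set of columns. We obtain a parity-check matrix of an $(n,k,r)$ LRC.

The stated values are upper bounds on $d_j^\perp$ by (\ref{union}) and $d_j^\perp\le k+j$. Conversely, let $X$ be the support of a $j$-dimensional dual subcode. The columns outside $X$ have rank at most $n-k-j$. Cover their nonzero entries by at most $n-k-j$ rows and columns. Let $Y$ be the set of columns used and $J$ the set of rows not used. Then $|J|\ge j+|Y|$, and the union $R$ of the supports of the rows in $J$ lies in $X\cup Y$. Therefore
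\begin{equation*}
|X|-j\ge |R|-|J|.
\end{equation*}
If $J$ contains one of the last $n-k-m$ rows, the right side is at least $n-(n-k)=k$. Otherwise $j\le m$, and the right side equals $|J|r-e(J)$. This is at least $jr-e_j(G)$ if $|J|=j$, and at least $(j+1)r-u\ge jr$ if $|J|>j$.
\end{proof}

\begin{Theorem}\label{thm:graph}
For every $(n,k,r)$ LRC there is $G\in\mathcal G(m,u)$ such that
\begin{equation}\label{graphbound}
d_i\le B_i-\mathbf 1[e_{t_i}(G)>s_i],\qquad 1\le i\le k .
\end{equation}
Conversely, for every $G\in\mathcal G(m,u)$, every $1\le k\le n-m$ and every prime power $q>2^n$, some $q$-ary $(n,k,r)$ LRC attains (\ref{graphbound}) for all $i$.
\end{Theorem}
\begin{proof}
We have $t_i\le m$ because $k\le n-m\le mr$. Consider the inequality $jr-e_j(G)\le k-i=t_ir-s_i-1$ for $1\le j\le m$. Since $0\le e_j(G)\le r$, it holds for $j<t_i$ and fails for $j>t_i$. For $j=t_i$ it holds exactly when $e_{t_i}(G)>s_i$. Both statements now follow from (\ref{duality}) and Lemmas \ref{lem:tograph} and \ref{lem:tocode}.
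\end{proof}

\begin{Remark}\label{rem:set}
By Theorem \ref{thm:graph}, some $(n,k,r)$ LRC has $d_i=B_i$ for all $i$ in a set $I$ if and only if some $G\in\mathcal G(m,u)$ has $e_{t_i}(G)\le s_i$ for all $i\in I$. The case $I=\{1\}$ is the main theorem of \cite{KM}.
\end{Remark}

\section{The Weight Hierarchy of Dominant LRCs}\label{sec:dominant}
In this section, we show that one graph minimizes $e_1,\dots,e_m$ simultaneously if $u\le m+3$ or $u\le10$. The minimum values will be the numbers $E_1,\dots,E_m$ defined as follows.
\begin{itemize}
\item If $u<m$, split $m$ into $m-u$ parts that differ by at most one. Let $\kappa_j$ be the least number of parts whose sum is at least $j$, and put $E_j=j-\kappa_j$.
\item If $m\le u\le m+3$, let $b=u-m+1$, $w_0=0$ and
\begin{equation*}
(w_1,\dots,w_b)=\begin{cases}
(u), & b=1,\\
(\lfloor 2u/3\rfloor,\ u), & b=2,\\
(\lfloor u/2\rfloor,\ \lfloor 5u/6\rfloor,\ u), & b=3,\\
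(\lfloor \frac23\lfloor 2u/3\rfloor\rfloor,\ \lfloor 2u/3\rfloor,\ \lfloor 8u/9\rfloor,\ u), & b=4.
\end{cases}
\end{equation*}
Put $E_j=j-1+\max\{h:\ 0\le h\le b,\ w_h\le j-1+h\}$.
\item If $m+4\le u\le 10$, put $E_m=u$ and $E_{j-1}=\lceil (j-2)E_j/j\rceil$ for $2\le j\le m$.
\end{itemize}

The \emph{excess} of a graph is its number of edges minus its number of vertices. Its \emph{cycle rank} is the excess plus the number of components. If all degrees are at least two and no component is a cycle, then the graph is a subdivision of a graph $K$ with the same excess and minimum degree at least three. We call $K$ the \emph{kernel} and its subdivided edges the \emph{threads}. The length of a thread is its number of edges.

\begin{Lemma}\label{lem:lower}
If $u\le m+3$, then $e_j(G)\ge E_j$ for every $G\in\mathcal G(m,u)$ and $1\le j\le m$.
\end{Lemma}
\begin{proof}
Let $x\ge0$ be the total excess of the components that are not trees, so that $x+m-u$ components are trees. List the vertices component by component, with the trees last and in order of decreasing size. Within each component, keep every initial segment connected. The first $j$ vertices span $j+x-l$ edges if the $j$-th vertex lies in the $l$-th tree, and at least $j-1$ edges if it lies in no tree component.

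Suppose $u<m$. Merge all components up to and including the $(x+1)$-th tree into one block, and let each later tree be a block. This gives $m-u$ blocks of nonincreasing sizes. The first $\kappa$ blocks have total size at least that of the $\kappa$ largest parts of the balanced partition. So the $j$-th vertex lies in one of the first $\kappa_j$ blocks, and $e_j(G)\ge j-\kappa_j$.

Now suppose $u\ge m$. We must show that
\begin{equation}\label{claim}
e_j(G)\ge j-1+h\quad\text{whenever}\quad w_h\le j-1+h .
\end{equation}
For $h=0$ this follows from the listing above, since there are at most $x$ trees. It is trivial for $j=m$, which covers $h=b$. So let $1\le h\le b-1$ and $j<m$. We treat $b=2,3,4$ in turn, each by induction on $m$, and note that $w_h$ is nondecreasing in $u$ for fixed $b$.

If a vertex has degree at most one, deleting it leaves a graph that contains a member of $\mathcal G(m-1,u-1)$, and induction applies. If a component is a cycle of length $l$, induction applies to the rest of $G$ when $j\le m-l$. When $j>m-l$, the rest of $G$ together with a path in the cycle has $j$ vertices and $j+b-2$ edges. Hence we may assume that $G$ has a kernel $K$.

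We may also assume that no vertex of degree three in $K$ has a loop. Otherwise its two threads form a cycle with a tail, attached to the rest of $G$ at a vertex $v$. If they have $\lambda$ edges in total, replace them by one cycle of length $\lambda$ through $v$. Consider a vertex set containing $a\ge1$ of the $\lambda-1$ new vertices. If it omits $v$, it spans at most $a-1$ new edges. If it contains $v$, it spans at most $a$ new edges, or $a+1$ when $a=\lambda-1$. In the old graph, the first $a$ vertices along the tail and around the cycle do at least as well. So the replacement increases no $e_j$. It reduces the number of vertices of $K$, so the process ends.

Put $c=m-j$. Then (\ref{claim}) says that some $c$ vertices meet at most $c+b-h$ edges, provided $c+b-h\le u-w_h$. There are three cases.
\begin{enumerate}
\item Let $h=b-1$. The kernel has at most $3(b-1)$ edges, so some thread has length at least $\lceil u/(3b-3)\rceil=u-w_{b-1}\ge c+1$. Any $c$ consecutive interior vertices of this thread meet $c+1$ edges.

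\item Let $h=b-2$. Let $M$ be the largest total length of two distinct threads, or of the three threads at a vertex of degree three. At a vertex of $K$ of degree $\delta$, the thread lengths summed over the $\delta$ edge ends total at most $(\delta-2)M$. This is clear for $\delta=3$. For $\delta\ge4$, split the ends into $\lceil\delta/2\rceil\le\delta-2$ groups of size at most two, none containing both ends of a loop. Summing over the vertices gives $2u\le 2(b-1)M$, so $M\ge\lceil u/(b-1)\rceil=u-w_{b-2}\ge c+2$. If $M$ comes from two threads, take $c$ of their $M-2$ interior vertices, forming at most two paths. If it comes from three threads, take a connected set made of their common vertex and $c-1$ of their interior vertices. In both cases at most $c+2$ edges are met.

\item Let $b=4$ and $h=1$. By case 2), $e_j(G)\ge j+1$ for $w_2-1\le j\le m$. In particular, $G$ contains a member of $\mathcal G(w_2-1,w_2)$. The result for $b=2$, applied to this subgraph, gives $e_j(G)\ge j$ for $w_1=\lfloor 2w_2/3\rfloor\le j\le w_2-1$.
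\end{enumerate}
These cases exhaust $1\le h<b\le4$.
\end{proof}

\begin{Lemma}\label{lem:upper}
If $u\le m+3$, then some $G\in\mathcal G(m,u)$ has $e_j(G)\le E_j$ for all $1\le j\le m$.
\end{Lemma}
\begin{proof}
For $u<m$, take $m-u$ disjoint paths whose orders differ by at most one. For $u=m$, take a cycle.

For $b=2,3,4$, let $K$ consist of three parallel edges, or be $K_4$, or be $K_{3,3}$, respectively. Write $u=3(b-1)L+\rho$ with $0\le\rho<3(b-1)$. We give $\rho$ \emph{long} edges of $K$ the length $L+1$ and the others the length $L$, in such a way that
\begin{equation}\label{rankcond}
\text{every subgraph of $K$ of cycle rank at least $h$ has total length at least $w_h$.}
\end{equation}
Given such lengths, replace each edge by a path of its length, contracting the edges of length zero. The contracted edges contain no cycle because $w_1\ge1$. So the resulting graph $G$ is connected with $u$ edges and cycle rank $b$, and it has $m$ vertices. If $e_j(G)\ge j-1+h$ with $h\ge1$, then $G$ has a subgraph with $j$ vertices and exactly $j-1+h$ edges. Its cycle rank is at least $h$, so $h\le b$, and $w_h\le j-1+h$ by (\ref{rankcond}). Thus $e_j(G)\le E_j$.

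It remains to arrange (\ref{rankcond}). Since $K$ is $3$-edge-connected, a subgraph of cycle rank $b$ omits no edge, and one of cycle rank $b-1$ omits one edge. So (\ref{rankcond}) holds for $h\ge b-1$ with any choice of long edges.

For $K_4$, list the edges so that opposite edges are consecutive, and make the first $\rho$ long. A triangle contains one edge of each opposite pair, so its length is at least $3L+\lfloor\rho/2\rfloor=w_1$. A $4$-cycle omits two edges, whose total length is at most $2L+\min\{\rho,2\}$. As $u\ge3$, this is at most $\lceil u/2\rceil=u-w_1$.

For $K_{3,3}$, view the edges as the cells of a $3\times3$ array, and choose the long cells as follows.
\begin{center}
\begin{tabular}{c|l}
$\rho$ & long cells\\ \hline
$0,1,2,3$ & $\rho$ diagonal cells\\
$4$ & the diagonal and one more cell\\
$5$ & $(1,1)$ and the block $\{2,3\}\times\{2,3\}$\\
$6,7,8$ & all off-diagonal cells and $\rho-6$ diagonal cells
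\end{tabular}
\end{center}
A subgraph of cycle rank at least two omits at most two cells, or one row, or one column. Each row and column has at most $\lceil\rho/3\rceil$ long cells. Also $2L+\min\{\rho,2\}\le 3L+\lceil\rho/3\rceil$, because $u\ge4$. So the omitted length is at most $\lceil u/3\rceil=u-w_2$. Next, $w_1=4L+\gamma_\rho$, where
\begin{equation*}
(\gamma_0,\dots,\gamma_8)=(0,0,0,1,1,2,2,2,3).
\end{equation*}
Each $2\times2$ subarray has at least $\gamma_\rho$ long cells, so each $4$-cycle has length at least $w_1$. Each $6$-cycle has length at least $6L+\max\{\rho-3,0\}$, which is at least $w_1$ since $u\ge4$.
\end{proof}

\begin{Lemma}\label{lem:small}
If $m+4\le u\le10$, then $e_j(G)\ge E_j$ for all $G\in\mathcal G(m,u)$ and all $j$, and some $G$ attains equality for all $j$.
\end{Lemma}
\begin{proof}
In a graph with $j$ vertices and $f$ edges, some vertex meets at most $2f/j$ edges. Hence $e_{j-1}(G)\ge\lceil (j-2)e_j(G)/j\rceil$. This is the form given in \cite{KM} to the recursion of \cite{PLK}, and it yields the lower bound. The case $m=1$ is trivial. For $m=2$ take parallel edges, and for $m=3$ take a triangle whose edge multiplicities differ by at most one. The remaining cases are listed below.
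\begin{center}
\begin{tabular}{c|l|l}
$(m,u)$ & $G$ & $(e_1,\dots,e_m)$\\ \hline
$(4,8)$ & $K_4$ with a perfect matching doubled & $(0,2,4,8)$\\
$(4,9)$ & $K_4$ with a spanning path doubled & $(0,2,5,9)$\\
$(4,10)$ & $K_4$ with a $4$-cycle doubled & $(0,2,5,10)$\\
$(5,9)$ & $K_5$ minus an edge & $(0,1,3,6,9)$\\
$(5,10)$ & $K_5$ & $(0,1,3,6,10)$\\
$(6,10)$ & $K_{3,3}$ plus an edge joining two vertices of one side & $(0,1,3,5,7,10)$
\end{tabular}
\end{center}
In each case $e_j=E_j$ for all $j$.
\end{proof}

\begin{Theorem}\label{thm:dominant}
Suppose that $u\le m+3$ or $u\le10$, which is the case if $n\ge r^2-4r-3$ or $r\le10$. Then for every $1\le k\le n-m$ and every prime power $q>2^n$ there is a dominant $q$-ary $(n,k,r)$ LRC. Its weight hierarchy is
\begin{equation*}
D_i=B_i-\mathbf 1[E_{t_i}>s_i],\qquad 1\le i\le k.
\end{equation*}
\end{Theorem}
\begin{proof}
If $u\ge m+4$, then $m\le r-4$ and $n=m(r+1)-u\le mr-4\le r^2-4r-4$. Together with $u\le r$, this proves the first sentence. The rest follows from Theorem \ref{thm:graph} and Lemmas \ref{lem:lower}--\ref{lem:small}.
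\end{proof}

\begin{Remark}
For $u<m$, the quantity $j(r+1)-E_j$ is the function $\Psi(j)$ computed in \cite[Proposition 13]{WangZhang}.
\end{Remark}

\begin{Example}
For $(n,k,r)=(67,60,10)$ we have $m=7$, $u=10$ and $(E_1,\dots,E_7)=(0,1,2,4,6,8,10)$. The dual of a dominant LRC has weight hierarchy $11,21,31,40,49,58,67$. The bound (\ref{gsb}) can be lowered by one at exactly $E_1+\cdots+E_6=21$ of the $60$ indices.
\end{Example}

\section{The Nonexistence of Dominant LRCs}\label{sec:sharp}
In this section, we show that Theorem \ref{thm:dominant} fails at $u=m+4$. This gives both the smallest locality and, for $r\ge64$, the largest length at which dominant LRCs can be absent.

\subsection{The Smallest Locality}
\begin{Lemma}\label{lem:eight}
Let $K$ be a simple triangle-free graph with excess four and minimum degree at least three. Then $K$ is a cubic graph on eight vertices. Moreover, it has four $4$-cycles that together use eight edges once and the other four edges twice.
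\end{Lemma}
\begin{proof}
Let $K$ have $v$ vertices. From $2(v+4)\ge3v$ we get $v\le8$. Mantel's bound $v+4\le v^2/4$ gives $v\ge7$. If $v=7$, there are $11$ edges and some vertex has degree four. Its neighbors are pairwise nonadjacent, so they meet at least $12$ edges, which is impossible. Hence $v=8$ and $K$ is cubic.

A cubic graph of girth at least five has at least ten vertices, so $K$ has a $4$-cycle $Q$, necessarily without chords. The other four vertices span $12-8=4$ edges, so they form a $4$-cycle $Q'$. The remaining edges match $Q$ with $Q'$. A $4$-cycle contains two of the three ways of pairing its vertices. Therefore some two disjoint edges of $Q$ are matched to two disjoint edges of $Q'$. This gives two more $4$-cycles, which together with $Q$ and $Q'$ are as required.
\end{proof}

\begin{Theorem}\label{thm:eleven}
Let $r\ge11$, $n=7r-4$ and $k=6r-8$. Then $D_1=B_1=r$ and $D_{3r-5}=B_{3r-5}=4r-3$, but no $(n,k,r)$ LRC attains both values. In particular, optimal LRCs exist and dominant LRCs do not.
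\end{Theorem}
\begin{proof}
Here $(m,u)=(7,11)$, $(t_1,s_1)=(6,8)$ and $(t_{3r-5},s_{3r-5})=(3,2)$. We use Remark \ref{rem:set}. A $7$-cycle with four chords that cover all its vertices has $e_6\le8$. The graph $K_{3,4}$ minus an edge has $e_3\le2$.

Suppose that $G\in\mathcal G(7,11)$ satisfies both inequalities. By the first, every vertex meets at least three edges. If a vertex had a loop or two parallel edges, three of its edges would lie within three vertices. So the second inequality makes $G$ simple and triangle-free, contrary to Lemma \ref{lem:eight}.
\end{proof}

\begin{Example}
A $(73,58,11)$ LRC can have $d_1=11$ or $d_{28}=41$, but not both. Note that $73=r^2-4r-4$ for $r=11$.
\end{Example}

\subsection{The Largest Length}
\begin{Lemma}\label{lem:tradeoff}
Let $u=m+4$, let $\ell$ be an integer with $1\le\ell\le u/8$, and let $j=\lfloor u/4\rfloor+\ell$. No $G\in\mathcal G(m,u)$ satisfies both
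\begin{equation}\label{pair}
e_{m-\ell}(G)\le u-\ell-2\qquad\text{and}\qquad e_j(G)\le j-1 .
\end{equation}
\end{Lemma}
\begin{proof}
Assume the first inequality. It says that no subgraph on $m-\ell$ vertices has excess three or more. Apply the following operations for as long as possible: delete a vertex of degree one; delete an isolated vertex and an arbitrary edge; delete a component that is a cycle, vertex by vertex along the cycle. The excess is four after each operation, and at least three at every intermediate stage. So the process stops at a subgraph $G_0$ with $m_0>m-\ell$ vertices, which has a kernel $K$ of excess four.

Every thread of $G_0$ has length at most $\ell$. Otherwise we could delete $m_0-(m-\ell)\le\ell$ consecutive interior vertices of a thread, leaving $m-\ell$ vertices and excess three.

If $K$ has a cycle with at most three edges, then $G_0$ has a cycle of length at most $3\ell\le u/4+\ell$. If not, Lemma \ref{lem:eight} gives four cycles of $G_0$ of total length at most $u+4\ell$. In both cases $G_0$ has a cycle of length at most $j$. Also $j\le m_0$, since $j+\ell\le u/2\le m$.

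Extend the vertex set of this cycle to $j$ vertices, filling first its own component and then the other components one at a time, and keeping the part chosen in each component connected. Inside the first component the excess stays nonnegative. Every complete component has excess at least one, and an incomplete one has excess at least $-1$. Hence $e_j(G)\ge j$.
\end{proof}

\begin{Theorem}\label{thm:threshold}
Let $r\ge64$, $n=r^2-4r-4$ and $11r^2/12\le k\le r(r-5)$. Then every $(n,k,r)$ LRC has $d_i<D_i$ for at least
\begin{equation*}
2\lfloor r/16\rfloor-\lceil r/12\rceil\ \ge\ 1
\end{equation*}
indices $i$. In particular, no dominant $(n,k,r)$ LRC exists.
\end{Theorem}
\begin{proof}
Here $m=r-4$, $u=r$ and $n-m=r(r-5)$. Put $a=\lfloor r/16\rfloor\ge4$ and $U=\lfloor r/4\rfloor$, so that $4a\le U\le4a+3$. We have $r\le16a+15\le12(2a-1)$, whence $\lceil r/12\rceil<2a$. Fix an integer $\ell$ with $\lceil r/12\rceil\le\ell<2a$, and let $j=U+\ell$. We show that each inequality in (\ref{pair}) can be satisfied on its own.

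For the first, subdivide the cube graph into $12$ threads of length at most $\lceil r/12\rceil$ and total length $u$. A subgraph with $m-\ell$ vertices and $u-\ell-1$ edges would have cycle rank at least four. As the cube is $3$-edge-connected, it would contain at least $11$ whole threads, and hence at least $u-\ell$ edges. So $e_{m-\ell}\le u-\ell-2$.

For the second, take the Wagner graph, which is an $8$-cycle with its four diameters. Give each edge of the $8$-cycle length $a$ and each diameter length $U-2a$, and distribute the remaining $u-4U$ edges arbitrarily. A cycle with no diameter has length at least $8a$. A cycle with one diameter has length at least $4a+(U-2a)$. A cycle with two or more has length at least $2a+2(U-2a)$. All three numbers are at least $U+2a>j$, so $e_j\le j-1$.

Since $(m-\ell)r\le11r^2/12\le k$ and $j\le3r/8<m-\ell$, the pairs $(m-\ell,u-\ell-2)$ and $(j,j-1)$ both have the form $(t_i,s_i)$ with $1\le i\le k$. By Remark \ref{rem:set}, $D_i=B_i$ at both indices. As $\ell<2a\le u/8$, Lemma \ref{lem:tradeoff} shows that every LRC misses $B_i$ at one of them. Different values of $\ell$ give disjoint pairs of indices, and the theorem follows.
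\end{proof}

\section{The GHWs Lost by Optimal LRCs}\label{sec:loss}
In this section, we show that the single condition $d_1=B_1$ can lower a constant fraction of the weight hierarchy. Let $\varphi(S)$ be the number of edges met by a vertex set $S$, and put
\begin{equation*}
\varphi_c(G)=\min\{\varphi(S):\ |S|=c\}=u-e_{m-c}(G),\qquad 1\le c<m.
\end{equation*}
We work in $\mathcal G(16N,21N)$, where optimality will correspond to $\varphi_5\ge9$. This condition turns out to fix the local structure of almost the whole graph, and the structure it fixes is not the best one for large sets.

Let $T$ be the rooted tree in which the root has three children, each of them has two children, and each of those has one child. It has $15$ edges, ten inner vertices and six leaves. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{The Graphs of Optimal LRCs}
\begin{Lemma}\label{lem:exists}
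For $N\ge6$ there is $G\in\mathcal G(16N,21N)$ with $\varphi_5(G)\ge9$.
\end{Lemma}
\begin{proof}
Take $N$ copies of $T$. For each of the six leaves of $T$, join its $N$ copies in a cycle. The graph has $21N$ edges, degrees two and three, and girth at least six. If a set $S$ of five vertices induces a forest with $p$ components and contains $y$ vertices of degree two, then
\begin{equation*}
\varphi(S)=(15-y)-(5-p)=10+p-y .
\end{equation*}
Vertices of degree two are pairwise nonadjacent. A vertex of degree three has at most two neighbors of degree two. The same is true of two vertices of degree three taken together, if they are adjacent or share a neighbor of degree two. Hence no component of $S$ has three vertices of degree two. A component with two of them has at least three vertices, so there is at most one such component. Thus $y\le p+1$.
\end{proof}

\begin{Lemma}\label{lem:forced}
Let $N$ be sufficiently large, and let $G\in\mathcal G(16N,21N)$ satisfy $\varphi_5(G)\ge9$. Then
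\begin{equation*}
\varphi_c(G)\le\tfrac{16}{11}\,c+O(1),\qquad 1\le c\le N .
\end{equation*}
\end{Lemma}
\begin{proof}
\emph{Step 1: local restrictions.} The degrees sum to $42N$, so at least $2N$ vertices have degree at most two. Padding a set with such vertices gives
\begin{equation}\label{local}
\varphi(S)\ge2|S|-1\qquad\text{for } |S|\le5 .
\end{equation}
Call a connected set of one or two vertices \emph{thin} if it attains equality in (\ref{local}), and call its vertices \emph{exceptional}. The union of two disjoint thin sets would violate (\ref{local}). So every exceptional vertex lies in, or is adjacent to, one fixed thin set. There are therefore at most five exceptional vertices, each of degree at most six.

Every vertex of degree at most one is exceptional. Call a non-exceptional vertex of degree two a \emph{link}. A link has no loop, both its edges lead to vertices of degree at least three, and they do not lead to the same vertex of degree three. Any failure of these properties would put the link in a thin set.

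Define the \emph{type} of a vertex of degree three to be its number of adjacent links. If $Y$ is a set of links joined by $f$ edges to a set $X$ of non-links, then $\varphi(X\cup Y)\le\varphi(X)+2|Y|-f$. So (\ref{local}) gives $f\le\varphi(X)-2|X|+1$ whenever $|X|+|Y|\le5$. Applying this with $|X|=1$ and $|X|=2$, we obtain the following facts.
\begin{enumerate}
\item No vertex has type $3$, and a vertex of degree four has at most three edges to links.
\item The types of two distinct adjacent vertices of degree three sum to at most two.
\item No link is adjacent to two vertices of type $2$.
\end{enumerate}

\emph{Step 2: discharging.} Give each vertex of degree $\delta$ the charge $16\delta-42$. The charges sum to zero. Now let each link take $5$ along each of its edges. Let each vertex of type $2$ take $2$ from its neighbor that is not a link, and $1$ from the other neighbor of each of its two links. By 1)--3), the final charges are as follows.
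\begin{itemize}
\item A link has $-10+10=0$, and a vertex of type $2$ has $6-10+4=0$.
\item A vertex of type $1$ has $0$ if its link leads to a vertex of type $2$, and $1$ otherwise.
\item A vertex of type $0$ has $0$ if it has three neighbors of type $2$, and at least $2$ otherwise.
\item A vertex of degree $\delta\ge4$ with $f$ edges to links has at least $16\delta-42-6f-2(\delta-f)\ge\delta/2$. For $\delta=4$ this uses $f\le3$.
\item Each remaining vertex is exceptional, has degree at most two, and has at least $-46$.
\end{itemize}
The negative charges thus sum to $O(1)$ in absolute value, and so do the positive ones. Call a vertex \emph{bad} if it is exceptional or has positive final charge. The degrees of the bad vertices sum to $O(1)$, and all other degrees are two or three. Hence only $O(1)$ vertices lie within distance six of a bad vertex, and their degrees sum to $O(1)$.

\emph{Step 3: the global structure.} A \emph{cluster} consists of a vertex of type $0$ with three neighbors of type $2$, those neighbors, their six links, and the other neighbors of these links, which are required to have type $1$. A vertex of type $1$ has one link, a link has at most one neighbor of type $2$, and a vertex of type $2$ has one neighbor that is not a link. So each cluster is a copy of $T$, and distinct clusters are disjoint.

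Consider a vertex with no bad vertex within distance six. If it has type $1$ or is a link, the list in Step 2 leads from it to a vertex of type $2$ in at most two steps. By 2), the neighbor of a nearby vertex of type $2$ that is not a link has type $0$. So within three steps we reach a vertex of type $0$, which has no bad vertex within distance three. By Step 2 and 3), it is the root of a cluster containing our vertex. Consequently there are $N-O(1)$ clusters, and only $O(1)$ edges meet vertices outside them.

\emph{Step 4: sets that meet few edges.} All edges at the inner vertices of a cluster are tree edges, and each leaf has two further edge ends. The non-tree edges spanned by the leaves therefore partition the leaves into cycles and $O(1)$ paths. List the leaves along these cycles and paths, one after another. The first $x$ leaves meet at most $x+O(1)$ non-tree edges.

Let $S_x$ consist of these $x$ leaves and the inner vertices of the $g\le x$ clusters containing them. Then $|S_x|=x+10g$ and
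\begin{equation*}
\varphi(S_x)\le x+15g+O(1)\le\tfrac{16}{11}|S_x|+O(1).
\end{equation*}
The sizes $|S_x|$ grow in steps of at most $11$ up to $16N-O(1)$. For the first $x$ with $|S_x|\ge c$, any $c$ vertices of $S_x$ give the stated bound.
\end{proof}

\subsection{Comparison with a Non-Optimal LRC}
The next construction uses the standard first-moment argument for the expansion of small sets in random regular graphs; see \cite{HLW}.

\begin{Lemma}\label{lem:better}
There is an absolute constant $0<\alpha\le1/2$ such that, for every $N\ge1$, some $G'\in\mathcal G(16N,21N)$ satisfies
\begin{equation*}
\varphi_c(G')\ge1.465\,c,\qquad 1\le c\le\alpha N .
\end{equation*}
\end{Lemma}
\begin{proof}
Take $N$ disjoint paths with ten vertices each. Give each end vertex two \emph{slots} and each other vertex one, so that a path has $12$ slots. Choose a perfect matching of the $12N$ slots. For each matched pair, add a new vertex joined to the owners of the two slots. The graph $G'$ has $16N$ vertices and $9N+12N=21N$ edges, and all path vertices have degree three.

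We first choose the matching so that, for every $p\le\alpha N$, the slots of any $p$ paths contain at most $1.02p$ matched pairs. Take it uniformly at random, fix $p$ paths, and let $f=\lceil1.02p\rceil$. There are at most $2^{12p}$ ways to select $f$ of their slots. Expose the partners of the selected slots one at a time. The probability that they belong to $f$ distinct pairs inside the $p$ paths is at most $\bigl(12p/(12N-12p)\bigr)^f\le(2p/N)^{1.02p}$. So the probability of failure is at most
\begin{equation*}
\sum_{1\le p\le\alpha N}\Bigl(\frac{3N}{p}\Bigr)^p2^{12p}\Bigl(\frac{2p}{N}\Bigr)^{1.02p}\le\sum_{p\ge1}\bigl(2^{15}\alpha^{0.02}\bigr)^p,
\end{equation*}
which is less than one for small $\alpha$.

Let $S$ be a set of $c\le\alpha N$ vertices. Suppose that it contains $x$ path vertices, forming $p$ maximal subpaths. For $l=0,1,2$, let $y_l$ count the new vertices in $S$ having exactly $l$ edges to these $x$ vertices. Then
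\begin{equation*}
c=x+y_0+y_1+y_2,\qquad \varphi(S)=2x+p+2y_0+y_1 .
\end{equation*}
A subpath with $a<10$ vertices has at most $a+1$ slots, and a whole path has $12$. In both cases the number is at most $1.1a+1$, so $y_1+2y_2\le1.1x+p$. The set $S$ intersects at most $p\le c$ of the paths, so $y_2\le1.02p$. Hence
\begin{align*}
21\varphi(S)-31c&=11x+21p+11y_0-10(y_1+2y_2)-11y_2\\
&\ge11(p-y_2)\ \ge\ -0.22\,c .
\end{align*}
It follows that $\varphi(S)\ge30.78\,c/21\ge1.465\,c$.
\end{proof}

\begin{Theorem}\label{thm:fraction}
There is an absolute constant $\varepsilon>0$ with the following property. Let $r$ be sufficiently large, and put
\begin{equation*}
N=\lfloor r/21\rfloor,\qquad n=16N(r+1)-21N,\qquad k=(16N-5)r-(21N-9).
\end{equation*}
Then there is a set $I\subseteq\{1,\dots,k\}$ with $|I|\ge\varepsilon k$ such that the following hold.
\begin{enumerate}
\item Optimal $(n,k,r)$ LRCs exist over every finite field of size $q>2^n$.
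\item Every optimal $(n,k,r)$ LRC, over any finite field, has $d_i=B_i-1$ for all $i\in I$.
\item Over every finite field of size $q>2^n$, some $(n,k,r)$ LRC has $d_1=B_1-1$ and $d_i=B_i$ for all $i\in I$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Here $m=16N$, $u=21N$, $k\le n-m$ and $(t_1,s_1)=(m-5,u-9)$. So the condition $e_{t_1}(G)\le s_1$ reads $\varphi_5(G)\ge9$, and 1) follows from Lemma \ref{lem:exists} and Theorem \ref{thm:graph}.

Let $I$ be the set of indices $i$ with $(t_i,s_i)=(m-c,u-f)$, where $c$ and $f$ are integers such that
\begin{equation*}
\alpha N/2\le c\le\alpha N,\qquad 1.455\,c<f\le1.465\,c .
\end{equation*}
For large $r$ we have $1\le m-c<t_1$ and $0\le u-f\le r-1$. So each pair $(c,f)$ gives an index between $1$ and $k$, and distinct pairs give distinct indices. Therefore $|I|=\Omega(N^2)=\Omega(k)$.

Let $\mathcal C$ be optimal, and let $G$ be its graph from Theorem \ref{thm:graph}. Then $\varphi_5(G)\ge9$. Since $16/11<1.455$ and $c\ge\alpha N/2$, Lemma \ref{lem:forced} gives $\varphi_c(G)\le1.455\,c<f$ for large $r$. Thus $e_{t_i}(G)>s_i$ and $d_i\le B_i-1$ for all $i\in I$. Equality follows from (\ref{haolower}), which proves 2).

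The graph $G'$ of Lemma \ref{lem:better} has $\varphi_c(G')\ge f$, that is, $e_{t_i}(G')\le s_i$, for all $i\in I$. By Theorem \ref{thm:graph} it yields an LRC with $d_i=B_i$ on $I$ and $d_1\ge B_1-1$. By 2) this code is not optimal, which proves 3).
\end{proof}

\begin{Remark}
For the dual codes, the difference in Theorem \ref{thm:fraction} is of order $r$. Let $\mathcal C$ be optimal, let $\mathcal C'$ be the code in 3), and let $j=m-c$ with $\alpha N/2\le c\le\alpha N$. Since $jr<k$, Lemmas \ref{lem:tograph} and \ref{lem:tocode} give
\begin{equation*}
d_j^\perp(\mathcal C')-d_j^\perp(\mathcal C)\ge\varphi_c(G')-\varphi_c(G)\ge0.01\,c=\Omega(r).
\end{equation*}
\end{Remark}

\begin{Remark}
The order of $|I|$ is best possible, since there are only $k$ GHWs. The order of the length $n=\frac{16}{21}r^2+O(r)$ is also the largest possible, by Theorem \ref{thm:dominant}. The constant $\varepsilon$ given by the proof is very small, and we have not tried to optimize it.
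\end{Remark}

\section{Conclusions}\label{sec:conclusion}
We have examined when one linear LRC can maximize all of its GHWs. Over large fields such a code exists if $r\le10$ or $n\ge r^2-4r-3$, and its weight hierarchy gives the exact form of the generalized Singleton-like bound in that range. The condition on the locality is sharp, and the condition on the length is sharp for $r=11$ and for all $r\ge64$. For large $r$ and suitable parameters below the threshold, every optimal LRC is beaten by one non-optimal LRC in a constant fraction of its GHWs. We have not determined the exact length threshold for $12\le r\le63$, or the smallest fields over which dominant LRCs exist.

\end{document}
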